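# A Converse to the Almost-Cross-Validation Theorem

Claude

*Autonomous unpublished manuscript*

The almost-cross-validation theorem [1] compares a tuned model with the best model trained on $n_T$ of the $n$ observations. With $J$ penalty parameters and folds of size $n_V=n-n_T$, its remainder is of order $J/n_V$ up to logarithms. Since every observation serves for validation once, one might hope that a better proof or a better procedure would give $J/n$ for any number of folds. We show that this is impossible in the worst case over bounded Lipschitz families of fits, even when the design and the error law are known.

- With Gaussian errors and leading constant one, the best possible remainder is $\min\{1,J/(n_V+\sqrt n)\}$ up to a factor $n^{o(1)}$, for every $n_V\le n/2$.
- With errors uniform on $[-2,2]$ and any fixed leading constant, the remainder is at least of order $J/(n_V+n^{2/3}J^{1/3})$, provided that $J\le n$ exceeds a threshold depending on that constant.

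The observations are independent copies of $(x,y)$, where

$$y=g^*(x)+\epsilon,\qquad x\sim\mu,\qquad \|g^*\|_\infty\le 1,$$

and $\epsilon$ is independent of $x$. Write $D_s$ for the first $s$ observations, $\|\cdot\|$ for the norm of $L_2(\mu)$, and $R(\hat g)=E\|\hat g-g^*\|^2$.

Call a family of fits $\hat g_D(\cdot|\boldsymbol\lambda)$, $\boldsymbol\lambda\in\Lambda=[0,1]^J$, *smooth* if it is measurable, ignores the order of the observations in $D$, and satisfies

$$\|\hat g_D(\cdot|\boldsymbol\lambda)\|_\infty\le1,\qquad \|\hat g_D(\cdot|\boldsymbol\lambda_1)-\hat g_D(\cdot|\boldsymbol\lambda_2)\|_\infty\le n\|\boldsymbol\lambda_1-\boldsymbol\lambda_2\|_2 .$$

These are the conditions of [1] with bound $1$ and Lipschitz constant $n$. The smallest remainder that can accompany the leading constant $1+a$ is

$$\Delta_a(r)=\sup_{\text{smooth families}}\ \inf_{\hat g}\ \sup_{\mu,\,g^*:\ \|g^*\|^2\le r}\Big\{R(\hat g)-(1+a)\min_{\boldsymbol\lambda\in\Lambda}R\big(\hat g_{D_{n_T}}(\cdot|\boldsymbol\lambda)\big)\Big\}.$$

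The first supremum includes the choice of covariate space. The infimum is over all estimators based on $D_n$. They may be randomized, and they may use the family, the error law and $r$. In particular they may average, refit, or ignore the family altogether. The value $r=1$ leaves $g^*$ unrestricted, and $n_V=0$ means that the oracle is trained on the whole sample.

For bounded errors and $a>0$, the note [1] derives a remainder of order $J\log^2n/n_V$ from the work of Lecué and Mitchell [2]. Feng and Simon [3] develop this further. The classical lower bounds for aggregation [4] use fixed functions, which all $n$ observations can validate, so their denominator is $n$ and not $n_V$. Bellec [5] shows that affine estimators of bounded operator norm can be aggregated at that rate in fixed design, with no splitting. The negative results of Luo and Barber [6] and of Nachum, Urbanke and Weinberger [7] concern testing or estimating a risk. They do not limit the risk of the final predictor, which is our subject.

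Our lower bounds hold with $\mu$ known and finitely supported. The hard families are exponentially weighted averages. They minimize a convex criterion with $J$ linear penalties, but they are not penalized least squares fits. We make no claim about particular methods such as the lasso.

Both lower bounds compare Bayes risks. When $g^*$ is drawn from a prior and $U$ is a function of $g^*$, write

$$B_s(U)=E\big\|g^*-E[g^*\mid U,D_s]\big\|^2,$$

and write $B_s$ when no $U$ is given. By Lemma 3.0.1, it suffices to find a $J$-bit function $S$ of $g^*$ for which $B_n-(1+a)B_{n_T}(S)$ is large. We call $S$ the *key*.

## 1 Theorem 1 for Gaussian errors

Let $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. There are positive constants $c,C,n_0$, depending only on $\sigma$, such that for

$$n\ge n_0,\qquad 1\le J\le n,\qquad 0\le n_V\le n/2,\qquad 1/n\le r\le1,$$

we have

$$c\,e^{-C\sqrt{\log K}}\,\psi\ \le\ \Delta_0(r)\ \le\ C\,\psi\log n,$$

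where

$$\psi=\min\Big\{r,\ \frac{J}{n_V+\sqrt{n/r}}\Big\},\qquad K=\min\Big\{\frac n{n_V},\ \sqrt n\Big\}.$$

For $r=1$ there are two regimes. When $n_V\ge\sqrt n$, the proof shows that a single training/validation split is optimal up to a factor $n^{o(1)}$. When $n_V\le\sqrt n$, the rate no longer depends on $n_V$.

### Proof

Steps 1–5 give the lower bound and Step 6 gives the upper bound. Entropies are measured in bits.

The lower bound needs two properties that pull against each other. The key must be learned abruptly near sample size $n$, so that it matters for prediction there. But the Bayes risk given the key must change slowly, so that the oracle loses little by having only $n_T$ observations. We obtain both from a tree of small random hashes.

Each node of the tree performs the two stages of secret-key agreement [8]. The recursion is inspired by recursive majorities [9] and by polar codes with large kernels [10].

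**1. Build a key that is learned abruptly**

Let $\theta$ be uniform on $\{-1,1\}^N$. Let $Z_t$ consist, independently for each coordinate $v$, of a Poisson($t$) number of observations $\theta_v+\epsilon$. A *scheme* is a pair of functions of $\theta$: a *constraint* $P$ and a key $S$. Put

$$H(t)=H(S\mid P,Z_t).$$

At level $0$, take $N=1$, $P$ constant and $S$ the bit $\theta$. Further observations strictly reduce the entropy of this bit, so

$$\delta:=\min\{1/2,\ H(1)-H(2)\}>0 .$$

Fix an integer $A\ge40$, depending only on $\sigma$, such that

$$A\delta\ge12,\qquad \frac{576}{A\delta^2}+2^{-A\delta/12}\le\frac1{100}.$$

For an integer $m\ge2$, put $d=Am^2$ and $b_\ell=\min\{m^\ell,J\}$.

*Claim.* For each $\ell\ge1$ there is a scheme on $d^\ell$ coordinates, with a key of $b_\ell$ bits, for which $H$ drops by at least $b_\ell/2$ across some interval of length $m^{-\ell}$ in $[1,2]$.

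Suppose that at level $\ell\ge0$ there is such an interval with a drop of at least $\delta b_\ell$. Cut it into $m$ equal parts. One part $[t_-,t_+]$ satisfies

$$H(t_-)-H(t_+)\ge\delta b_\ell/m .$$

Take $d$ independent copies of the scheme. Let $V$ be the vector of their keys, and let

$$\imath_t=-\log_2\Pr(V\mid\text{the $d$ constraints},Z_t).$$

This is a sum of $d$ independent nonnegative terms with mean $H(t)$. A key has at most $2^{b_\ell}$ values, so each term exceeds $b_\ell+x$ with probability at most $2^{-x}$. Its $L_2$ norm is therefore at most $b_\ell+3\le4b_\ell$. With $\Gamma=d\delta b_\ell/m=A\delta mb_\ell$, Chebyshev's inequality gives

$$\Pr\big(|\imath_t-dH(t)|>\Gamma/6\big)\le\frac{576}{A\delta^2}.\tag{1}$$

Set $u=\lceil dH(t_+)+\Gamma/3\rceil$. Since $\Gamma\ge12$ and $b_{\ell+1}\le mb_\ell\le\Gamma/4$,

$$u+b_{\ell+1}\le dH(t_-)-\Gamma/3\le db_\ell .\tag{2}$$

Apply to $V$ a uniformly random function $F$ with $u+b_{\ell+1}$ output bits. The new constraint consists of the $d$ old constraints and the first $u$ bits of $F(V)$. The new key consists of the remaining bits. We use Lemma 3.0.2 with $x=\Gamma/6$, together with (1) and (2).

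- At $t_+$, the vector $V$ can be guessed from $F$, $Z_{t_+}$ and the new constraint with error probability at most $0.01$. By Fano's inequality, each bit of the new key has conditional entropy at most $0.1$.
- At $t_-$, the string $F(V)$ is within total variation $0.01$ of a uniform string independent of $F$, $Z_{t_-}$ and the old constraints. Any guess of one of its bits from these and the preceding bits therefore errs with probability at least $0.49$. The binary entropy of $p$ is at least $2\min\{p,1-p\}$, so each bit has conditional entropy at least $0.98$.

On average over $F$, the entropy of the new key drops by at least $b_{\ell+1}/2$ across $[t_-,t_+]$. Fix an $F$ that achieves this. Since $\delta\le1/2$, the claim follows by induction.

Now fix $L\ge1$ and write

$$W=m^L,\qquad b=b_L,\qquad T=\lfloor J/b\rfloor .$$

From here on, $(P,S)$ denotes $T$ independent copies of the level-$L$ scheme. It has $N=TA^LW^2$ coordinates and a key of $J'=Tb$ bits, where $J/2\le J'\le J$. Its entropy drops by at least $J'/2$ across an interval $[t_-,t_+]\subset[1,2]$ of length $1/W$.

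**2. Pass to a fixed sample size**

Assume that

$$N\le nr/6.\tag{3}$$

Let $\mu$ give mass $q/N$ to each of $1,\dots,N$ and mass $1-q$ to $0$. Put $g^*(v)=\theta_v$ and $g^*(0)=0$, so that $\|g^*\|^2=q$. We now choose $q$.

Let $\varphi(k)$ be the entropy of $S$ given $P$ and $k$ observations with covariates uniform on $\{1,\dots,N\}$. The function $\varphi$ is nonincreasing, takes values in $[0,J']$, and satisfies

$$H(t)=E\varphi(\mathrm{Poisson}(tN)),\qquad f(q):=H(S\mid P,D_{n+1})=E\varphi(\mathrm{Bin}(n+1,q)).$$

Define $q_\pm$ by $(n+1)q_\pm=N(t_\pm\pm1/W)$. Every $q\in[q_-,q_+]$ satisfies

$$\frac N{2(n+1)}\le q\le\frac{3N}n\le\frac r2 .$$

Take the binomial and Poisson counts to be independent. By Chebyshev's inequality, each of the events

$$\mathrm{Bin}(n+1,q_-)>\mathrm{Poisson}(t_-N),\qquad \mathrm{Bin}(n+1,q_+)<\mathrm{Poisson}(t_+N)$$

has probability at most $5N/(N/W)^2\le5/A$. Hence

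$$f(q_-)-f(q_+)\ge J'/2-10J'/A\ge J'/4 .$$

The interval $[q_-,q_+]$ has length $3N/(W(n+1))$, so it contains a point $q$ with $-f'(q)\ge J'W(n+1)/(12N)$. Fix this $q$. Writing $Q\sim\mathrm{Bin}(n,q)$, we have $f'(q)=(n+1)E[\varphi(Q+1)-\varphi(Q)]$. Therefore

$$H(S\mid P,D_n)-H(S\mid P,D_{n+1})=\frac{-qf'(q)}{n+1}\ge\frac{J'W}{24(n+1)}.\tag{4}$$

**3. Bound the curvature of the entropy given the key**

Let $e(s)=H(\theta\mid P,S,D_s)$. Because $P$ and $S$ are functions of $\theta$,

$$e(s)=\sum_{v=1}^NH(\theta_v\mid D_s)-H(P,S\mid D_s).$$

The scheme is a forest of depth $L$ whose leaves are the coordinates. For an internal node $w$, let $O_w$ be the constraint bits created at $w$. If $w$ is a root, include its key in $O_w$. By (2), $O_w$ has at most $db$ bits.

Given $D_s$, the coordinates of $\theta$ are independent. Nodes on the same level have disjoint sets of leaves. The chain rule, applied level by level from the bottom, thus gives

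$$H(P,S\mid D_s)=\sum_wH\big(O_w\mid (O_{w'})_{w'\text{ below }w},\,D_s\big).$$

The term for $w$ involves only the observations at the leaves below $w$. It therefore has the form $E\varphi_w(\mathrm{Bin}(s,q_w))$, where $q_w$ is the mass of those leaves and $0\le\varphi_w\le db$. The terms $H(\theta_v\mid D_s)$ have the same form. On each of the $L+1$ levels the masses add up to $q\le1/2$. Lemma 3.0.3 now gives

$$|e(s)-2e(s+1)+e(s+2)|\le\frac{\sqrt2\,(L+1)\,db\,q}{s+1}.\tag{5}$$

**4. Convert entropies into risks**

Let $(x,y)$ be a new observation with $x\ne0$. If the posterior mean of $g^*(x)$ is $\alpha$, then the predictive density of $y$ is

$$p_\alpha=\tfrac{1+\alpha}2\phi_++\tfrac{1-\alpha}2\phi_-,$$

where $\phi_\pm$ is the density of $N(\pm1,\sigma^2)$. For all $\alpha,\alpha'\in[-1,1]$,

$$c(\alpha-\alpha')^2\le\mathrm{KL}(p_\alpha\|p_{\alpha'})\le C(\alpha-\alpha')^2.$$

The first inequality is Pinsker's. The second follows by bounding the divergence by the $\chi^2$ divergence, since $\int(\phi_+-\phi_-)^2/\min\{\phi_+,\phi_-\}<\infty$.

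When more information is conditioned on, the Bayes risk falls by the expected squared change in the posterior mean. The conditional differential entropy $h(y\mid x,\cdot)$ falls by the expected divergence between the two predictive densities. The point $x=0$ contributes to neither. So the two decreases agree up to constants depending on $\sigma$.

We apply this twice. First, adding $S$ to $(P,D_n)$ lowers $h(y\mid x,\cdot)$ by the left side of (4). Hence

$$B_n(P)-B_n(P,S)\ge cJ'W/n .$$

Second, $e(s)-e(s+1)=h(y\mid x,P,S,D_s)-h(\epsilon)$. Sum (5) over $n_T\le s<n$, and use $n_T\ge n/2$, $q\le3N/n$ and $bN=J'A^LW^2$. This yields

$$B_{n_T}(P,S)-B_n(P,S)\le C\,Lm^2A^L\,J'W^2\,n_V/n^2 .$$

Subtracting, we obtain constants $c_1,C_1$ depending only on $\sigma$ such that

$$B_n(P)-B_{n_T}(P,S)\ge\frac{c_1J'W}n\Big(1-C_1Lm^2A^L\,\frac{Wn_V}n\Big).\tag{6}$$

**5. Choose the depth and the branching**

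Let

$$W_*=\min\{n/n_V,\ \sqrt{nr},\ nr/J\},$$

so that $W_*\le K$ and $\psi\le JW_*/n$. Let $C_2=\max\{2C_1,6\}$, and let $C_0$ be a large constant.

Suppose first that $W_*\ge C_0$. Take $m=\lceil\exp\sqrt{\log W_*}\,\rceil$, and let $L$ be the largest integer with

$$C_2Lm^2A^Lm^L\le W_* .$$

If $C_0$ is large enough, then $1\le L\le\sqrt{\log W_*}$. Condition (3) holds, because

$$N\le A^LW\max\{W,J\}\le\tfrac16W_*\max\{W_*,J\}\le nr/6 .$$

The bracket in (6) is at least $1/2$. By the maximality of $L$,

$$W>\frac{W_*}{C_2(L+1)m^3A^{L+1}}\ge c\,W_*e^{-C\sqrt{\log K}}.$$

The left side of (6) is an average over the values of $P$. Fix a value for which the difference is at least this average, and condition the prior on it. The resulting prior is uniform on a finite set and satisfies

$$B_n-B_{n_T}(S)\ge cJW/n\ge c\,\psi\,e^{-C\sqrt{\log K}} .$$

Suppose next that $W_*<C_0$. Use $N=\min\{J,\lfloor nr\rfloor\}$ coordinates, each of mass $1/n$, with no constraint and with $S=\theta$. Then $B_{n_T}(S)=0$. Counting the unobserved coordinates gives

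$$B_n\ge\frac Nn\Big(1-\frac1n\Big)^n\ge\frac N{4n}\ge\frac{\psi}{8C_0}.$$

In both cases the difference is also at least $c/n$, which absorbs the term $16n^{-3}$ in Lemma 3.0.1 once $n\ge n_0$. Pad the key with zeros to length $J$ and apply that lemma. This proves the lower bound.

**6. Attain the rate**

Choose a grid of $M=n^{3J}$ points in $\Lambda$ and call the corresponding fits $f_1,\dots,f_M$. Every fit is within $1/n$ of one of them in the supremum norm, so restricting the oracle to the grid costs at most $4/n$. Since $\psi\ge1/(2n)$, it is enough to give three estimators whose excess risks over every $f_j$ are at most

$$r,\qquad \frac{C\log M}{n_V+1},\qquad C\log(Mn)\sqrt{r/n}.$$

The zero function achieves the first bound.

The second is achieved by the progressive mixture rule [11]. Train the $f_j$ on $D_{n_T}$. Start from uniform weights and apply the update of Lemma 3.0.4 at each of the other $n_V$ observations. Then average the $n_V+1$ mixtures. If we add one hypothetical final observation, the inequalities of that lemma telescope. By convexity, the excess risk is at most $\log M/(\eta(n_V+1))$.

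For the third bound we validate on responses that have been replaced by synthetic ones in the training data. Hiding a synthetic observation at a random position is an idea from sample amplification [12, 13]; see also [14]. We combine it with the fixed-share update of [15].

Put $\nu=n_T+1$ and fix covariates $x_1,\dots,x_\nu$. For $y\in\mathbb R^\nu$, let $a_j(i,y)$ be the prediction at $x_i$ of $f_j$ trained on the other $n_T$ pairs. It does not depend on $y_i$.

Define random weights $w^t(y)$ recursively, with $w^0(y)$ uniform. To compute $w^{t+1}(y)$:

1. Draw $I$ uniformly from $\{1,\dots,\nu\}$, and form $y'$ by replacing $y_I$ with a fresh $N(0,\sigma^2)$ variable.
2. Compute $w^t(y')$. Update it as in Lemma 3.0.4, with predictions $a_j(I,y)$ and response $y_I$, to obtain $\tilde w$.
3. Set $w_j^{t+1}(y)=(1-1/\nu)\tilde w_j+1/(M\nu)$.

To predict at $x$, append $x$ to $D_{n_T}$ with a synthetic $N(0,\sigma^2)$ response. Draw $t$ uniformly from $\{0,\dots,\nu-1\}$ and compute $w^t$ on these $\nu$ pairs. Return the $w^t$-weighted average of the predictions at $x$ of the fits trained on $D_{n_T}$.

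For the analysis, let $Y$ be the vector of true responses at all $\nu$ covariates. By symmetry we may take the position $I$ of the test point to be uniform. The procedure sees $Y'$, which is $Y$ with coordinate $I$ made synthetic. Condition on the covariates, fix $j$, and let

$$\Phi_t(y)=E[-\log w_j^t(y)]\in[0,\log(M\nu)].$$

Given $I$, the response $Y_I$ is independent of $w^t(Y')$ and of the predictions $a_l(I,Y)$. By Lemma 3.0.4 and $-\log(1-1/\nu)\le2/\nu$, the excess risk $\mathcal E_t$ over $f_j$ satisfies

$$\eta\,\mathcal E_t\le E\Phi_t(Y')-E\Phi_{t+1}(Y)+2/\nu .$$

The density of $Y'$ with respect to $Y$ is an average of $\nu$ independent likelihood ratios. The $i$-th has mean $1$ and variance $e^{g^*(x_i)^2/\sigma^2}-1\le\kappa\,g^*(x_i)^2$, where $\kappa=e^{1/\sigma^2}-1$. By Cauchy–Schwarz,

$$E\Phi_t(Y')-E\Phi_t(Y)\le\frac{\log(M\nu)}\nu\Big(\kappa\sum_{i=1}^\nu g^*(x_i)^2\Big)^{1/2}.$$

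Combine the last two inequalities and average over $t$. The differences $E\Phi_t(Y)-E\Phi_{t+1}(Y)$ telescope to at most $\log M$. Averaging also over the covariates bounds the excess risk by

$$\frac1\eta\Big(\log(M\nu)\sqrt{\frac{\kappa r}\nu}+\frac{\log M+2}\nu\Big).$$

Since $\nu\ge n/2$ and $r\ge1/n$, this is the third bound. ∎

## 2 Theorem 2 for bounded errors and any leading constant

Let $\epsilon$ be uniform on $[-2,2]$, and let $a\ge0$. There are positive constants $c_a,J_0,n_0$ depending only on $a$, and an absolute constant $C$, such that for $n\ge n_0$, $J_0\le J\le n$ and $0\le n_V\le n/2$,

$$\frac{c_a\,J}{n_V+n^{2/3}J^{1/3}}\ \le\ \Delta_a(1)\ \le\ \frac{C\,J\log n}{n_V+1}.$$

This is the setting of [1], and the inequality has the same form. For fixed $a>0$ and $J\ge J_0$, the remainder in [1] is therefore optimal up to logarithms whenever there are at most $(n/J)^{1/3}$ folds. At $n_V=0$, the theorem shows that no procedure can match the full-sample oracle within a constant factor with a remainder of smaller order than $(J/n)^{2/3}$.

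Two cases with fixed $a>0$ remain open here. We do not determine $\Delta_a$ for Gaussian errors. For uniform errors, the bounds above do not match when $n_V$ is much smaller than $n^{2/3}J^{1/3}$.

### Proof

The progressive mixture in Step 6 above gives the upper bound, because Lemma 3.0.4 applies with $\sigma=2$.

The lower bound needs a prior for which the key removes most of the Bayes risk. We use the cycle code of a graph [16]. The edges left undetermined by the data form a random graph just below its critical window [17], so their cycles are few but long.

**1. Define the prior**

Let $c_0=e^{-6}/8$, and put

$$\rho=\big\lfloor\min\{n/n_V,(n/J)^{1/3}\}\big\rfloor,\qquad m=\lceil\rho^3/c_0\rceil,\qquad T=\lfloor J/J_0\rfloor,\qquad \omega=\frac{2(\log2+1/\rho)}{n_T}.$$

Then $\rho\ge1$ and $1/n\le\omega\le7/n$.

Form a random multigraph with $T$ blocks. Each block has $m$ vertices and $m$ edges, and all endpoints are drawn independently and uniformly within the block. Loops and pairs of parallel edges count as cycles.

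The covariate values are the edges, each of mass $\omega$, and a point $0$ that carries the remaining mass. This is possible when $J_0\ge14/c_0$, since $Tm\omega\le14/(c_0J_0)$.

Let $z$ be uniform on the $\mathbb F_2$-space of edge sets in which every vertex has even degree. Put $g^*(e)=(-1)^{z_e}$ and $g^*(0)=0$.

An observation at an edge $e$ has $|y|>1$ with probability $1/2$, and then it reveals $z_e$. Otherwise both values of $z_e$ have the same likelihood. Call an edge *hidden* at time $s$ if no observation in $D_s$ reveals it. The hidden set is independent of the endpoints and of $z$. Any $\ell$ given edges are all hidden with probability $(1-\ell\omega/2)^s$.

The posterior of $z$ is uniform on a coset of the space of even subgraphs made of hidden edges. So the posterior variance of $g^*(e)$ is $1$ if $e$ lies on a hidden cycle, and $0$ otherwise. Let $X_s$ be the number of edges on hidden cycles. Averaging over the graph,

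$$B_s=\omega\,EX_s .$$

We will count embeddings of fixed multigraphs in the hidden part of one block. An embedding chooses distinct vertices, distinct edges, and an orientation of each chosen edge. For a multigraph with $v$ vertices and $\ell$ edges, the expected number of embeddings is

$$(m)_v(m)_\ell\Big(\frac2{m^2}\Big)^\ell\Big(1-\frac{\ell\omega}2\Big)^s\le m^{v-\ell}\pi_s^\ell,\qquad \pi_s=2e^{-s\omega/2},\tag{7}$$

where $(m)_v$ is the falling factorial. A cycle of length $\ell$ is counted $2\ell$ times. Our choices give $\pi_{n_T}=e^{-1/\rho}$ and $e^{-5/\rho}\le\pi_n\le e^{-1/\rho}$.

**2. Bound the risk without the key from below**

Let $1\le\ell\le\rho$. Then $(m)_\ell\ge m^\ell/2$. For large $n$ we also have $(1-\ell\omega/2)^n\ge e^{-n\ell\omega/2-1}$, because $\ell\le n^{1/3}$. By the left side of (7), the expected total length of the hidden $\ell$-cycles in one block at time $n$ is at least $c_0$.

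An *ear* of a cycle is a hidden path that joins two distinct vertices of the cycle and is otherwise disjoint from it. An $\ell$-cycle with an ear of length $k$ has one more edge than it has vertices, and the ear can be attached in at most $\ell^2$ ways. By (7), the expected total length of the hidden $\ell$-cycles that have an ear is at most

$$\frac{\ell^2}{2m}\sum_{k\ge1}e^{-k/\rho}\le\frac{\rho^3}{2m}\le\frac{c_0}2 .$$

If two distinct hidden cycles share an edge, each has an ear. The cycles without ears are therefore edge-disjoint. Summing over $\ell\le\rho$ and over the blocks,

$$B_n\ge c_0\,\omega T\rho/2 .\tag{8}$$

**3. Bound two moments at time $n_T$**

Write $X=X_{n_T}$ and $\pi=e^{-1/\rho}$. By (7),

$$EX\le\frac T2\sum_{\ell\ge1}\pi^\ell\le T\rho/2.$$

For the second moment, consider an ordered pair of edges $e,f$ in one block, each on a hidden cycle. Choose a hidden cycle through $e$, of length $\ell$. One of the following holds:

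- $f$ lies on this cycle.
- $f$ lies on a hidden cycle that has no vertex in common with it.
- $f$ lies on a hidden path whose ends, possibly equal, are on this cycle, and which is otherwise disjoint from it.

Let $k$ be the length of the second cycle or of the path. By (7), the expected number of such pairs is at most

$$\sum_\ell\ell\pi^\ell+\sum_{\ell,k}\pi^{\ell+k}+\frac1m\sum_{\ell,k}\ell^2k\,\pi^{\ell+k}\le C\Big(\rho^2+\frac{\rho^5}m\Big)\le C'\rho^2 .$$

Minkowski's inequality over the blocks gives $EX^2\le C'T^2\rho^2$, where $C'$ is an absolute constant.

**4. Choose the key**

Let $\beta>0$ be a constant. Mark each edge independently with probability $1-e^{-\beta/\rho}\le\beta/\rho$. Give each marked edge an independent uniform vector $h_e\in\mathbb F_2^J$, and define

$$S(z)=\sum_{e\text{ marked}}z_eh_e .$$

Given $S$ and $D_{n_T}$, an edge has posterior variance $1$ if it lies in a hidden even subgraph $z'$ with $S(z')=0$. Otherwise it has posterior variance $0$.

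Let $X'$ be the number of marked edges on hidden cycles. Given the graph, the hidden set and the marks, the vectors of these edges are linearly dependent with probability at most

$$\min\{1,2^{X'-J}\}\le2^{-J/2}+2X'/J .$$

If they are dependent, we bound the number of undetermined edges by $X$. If they are independent, every such $z'$ is a union of hidden cycles with no marked edge. By (7), the expected number of edges on such cycles is at most

$$\frac T2\sum_{\ell\ge1} e^{-\beta\ell/\rho}\le\frac{T\rho}{2\beta}.$$

Since $E[XX']\le(\beta/\rho)EX^2$ and $T\le J/J_0$, Step 3 gives

$$B_{n_T}(S)\le\omega T\rho\Big(\frac1{2\beta}+2^{-J_0/2}+\frac{2C'\beta}{J_0}\Big).$$

Choose first $\beta$ and then $J_0$ so that the bracket is at most $c_0/(4(1+a))$. Together with (8), this gives

$$B_n-(1+a)B_{n_T}(S)\ge\frac{c_0\,\omega T\rho}4\ge\frac{c_0}{16J_0}\min\Big\{\frac J{n_V},\Big(\frac Jn\Big)^{2/3}\Big\}.$$

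This holds on average over the graph, the marks and the vectors, so it holds for some fixed choice of them. The middle expression is at least $c_0/(4n)$, which absorbs $16(1+a)n^{-3}$ when $n\ge n_0$. Lemma 3.0.1 completes the proof. ∎

## 3 Appendix

### 3.0.1 Lemma: From Keys to Penalty Parameters

Suppose that the errors have a known density. Fix $\mu$, let $g^*$ be uniform on a finite set $\Theta$ of functions bounded by $1$, and let $S:\Theta\to\{0,1\}^J$ with $J\le n$. If $n$ exceeds an absolute constant, there is a smooth family such that, for all $a\ge0$, every estimator $\hat g$ based on $D_n$ satisfies

$$\max_{g^*\in\Theta}\Big\{R(\hat g)-(1+a)\min_{\boldsymbol\lambda}R\big(\hat g_{D_{n_T}}(\cdot|\boldsymbol\lambda)\big)\Big\}\ge B_n-(1+a)\big(B_{n_T}(S)+16n^{-3}\big).$$

**Proof**

Let $p_D(g)$ be the likelihood of $g$. If it vanishes on all of $\Theta$, replace it by $1$. Define $\hat g_D(\cdot|\boldsymbol\lambda)=\sum_gw_g\,g$, where the probability vector $w$ minimizes the convex criterion

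$$-\sum_gw_g\log p_D(g)+\sum_gw_g\log w_g+4\log n\sum_{j=1}^J(2\lambda_j-1)\sum_gw_gS_j(g).$$

The minimizer is

$$w_g\propto p_D(g)\,n^{-4\sum_j(2\lambda_j-1)S_j(g)} .$$

The derivative of the fit at $x$ with respect to $\lambda_j$ is $-8\log n\cdot\mathrm{Cov}_w(g(x),S_j(g))$, which is at most $4\log n$ in absolute value. The Lipschitz constant is thus at most $4\sqrt J\log n\le n$, and the family is smooth.

When the true key is $s$, take $\lambda_j=1-s_j$. The total weight on functions with key $s'$ is then proportional to $\Pr(s'\mid D)\,n^{-4d_H(s,s')}$, where $d_H$ is the Hamming distance. Under the prior, the expected weight on wrong keys is at most

$$E\sum_s\sum_{s'\ne s}\Pr(s'\mid D)\,n^{-4d_H(s,s')}=(1+n^{-4})^J-1\le2n^{-3}.$$

The fit differs from $E[g^*\mid S,D]$ by at most twice this weight, so the squared errors differ by at most eight times this weight. The prior average of the oracle risk is therefore at most $B_{n_T}(S)+16n^{-3}$. The prior average of $R(\hat g)$ is at least $B_n$. ∎

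### 3.0.2 Lemma: Random Hashing

These are standard forms of the Slepian–Wolf bound [18] and the leftover hash lemma [19].

Let $V$ take finitely many values, let $Z$ be any random variable, and put $\imath=-\log_2\Pr(V\mid Z)$. Let $F$ be an independent, uniformly random function into $\{0,1\}^u$, and let $x>0$.

(a) $V$ can be guessed from $(Z,F,F(V))$ with error probability at most $\Pr(\imath>u-x)+2^{-x}$.

(b) Let $U$ be uniform on $\{0,1\}^u$ and independent of $(Z,F)$. The total variation distance between $(Z,F,F(V))$ and $(Z,F,U)$ is at most $\Pr(\imath<u+x)+2^{-x/2}$.

**Proof**

Condition on $Z$.

For (a), list the values whose probability is at least $2^{x-u}$. There are at most $2^{u-x}$ of them. Guess a listed value with the observed hash. Each wrong value has that hash with probability $2^{-u}$.

For (b), the values whose probability exceeds $2^{-u-x}$ contribute at most their total mass to the distance. The mass that the other values place on a given output string has the same mean over $F$ for every string, and variance at most $2^{-u}2^{-u-x}$. The $2^u$ standard deviations add up to at most $2^{-x/2}$. ∎

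### 3.0.3 Lemma: Binomial Second Differences

Let $0\le\varphi\le U$ and $0<q\le1/2$, and put $f(s)=E\varphi(\mathrm{Bin}(s,q))$. Then

$$|f(s)-2f(s+1)+f(s+2)|\le\frac{\sqrt2\,Uq}{s+1}.$$

**Proof**

Let $I_1,\dots,I_{s+2}$ be independent Bernoulli($q$) variables, and let $\xi_i=(I_i-q)/(1-q)$. For any function $h$, we have $E[h(I_i)\xi_i]=q(h(1)-h(0))$. Hence, for every $i<j$,

$$f(s)-2f(s+1)+f(s+2)=E\Big[\varphi\Big(\sum_kI_k\Big)\xi_i\xi_j\Big].$$

The products $\xi_i\xi_j$ are centered and uncorrelated, and each has variance at most $4q^2$. Their average over all pairs has standard deviation at most $2\sqrt2\,q/(s+1)$. The standard deviation of $\varphi(\sum_kI_k)$ is at most $U/2$. Cauchy–Schwarz gives the claim. ∎

### 3.0.4 Lemma: One Step of Exponential Weights

Let $\theta,a_1,\dots,a_M\in[-1,1]$ and $y=\theta+\epsilon$, where $Ee^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all real $t$. Let $w$ be a positive probability vector, and put

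$$\eta=\frac1{16+2\sigma^2},\qquad \bar a=\sum_lw_la_l,\qquad \tilde w_j=\frac{w_je^{-\eta(y-a_j)^2}}{\sum_lw_le^{-\eta(y-a_l)^2}} .$$

Then for every $j$,

$$\eta\big[(\bar a-\theta)^2-(a_j-\theta)^2\big]\le E\log(\tilde w_j/w_j).$$

**Proof**

With $d_l=a_l-\bar a$,

$$\log\frac{\tilde w_j}{w_j}=\eta\big[(y-\bar a)^2-(y-a_j)^2\big]-\log\sum_lw_le^{2\eta(y-\bar a)d_l-\eta d_l^2}.$$

The expectation of the first term is the left side of the claim. Put $u_l=2\eta(\theta-\bar a)d_l$. Then $|u_l|\le1/2$ and $u_l^2\le16\eta^2d_l^2=(\eta-2\eta^2\sigma^2)d_l^2$. Therefore

$$Ee^{2\eta(y-\bar a)d_l-\eta d_l^2}\le e^{u_l-u_l^2}\le1+u_l .$$

Since $\sum_lw_lu_l=0$, Jensen's inequality shows that the last logarithm has nonpositive expectation. ∎
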